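# Universal Noise for Diffusion Models: A Golden-Ratio Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact posteriors, every memoryless noise path has the same generalized extrinsic information transfer (GEXIT) area, namely the entropy of the data. With efficient denoisers, the area depends on the noise. We determine how much of this conservation law one fixed noise can retain. Normalize areas so that area $\alpha$ means perplexity $q^\alpha$ on a vocabulary of size $q$, and let $\varphi=(1+\sqrt5)/2$. We construct a noise with the following guarantee as $q\to\infty$: whenever some label-symmetric memoryless noise admits efficient denoisers of area $\alpha$, ours admits efficient denoisers of area at most $\varphi^2\alpha^{1/\varphi}-\varphi\alpha+o(1)$. This holds unconditionally, for every source. If one-way functions exist, no memoryless noise has a better exponent than $1/\varphi$, even with a different channel and schedule at every position. Under the same assumption, masked, uniform and Gaussian noise have no nontrivial guarantee, and the optimal exponent for a noise tuned to $\alpha$ is $2/3$.

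## 1 Introduction

A diffusion model is specified by a noise path and a denoiser. Aharoni and Pfister [1] used GEXIT functions [2] to show that the path is immaterial when the denoiser is exact. Along every memoryless path, local derivatives computed from the marginal posteriors integrate to the entropy. Their trained networks behave differently: masking gives the smallest area on `text8`, and Gaussian noise gives the smallest on CIFAR-10. They therefore propose designing the channel and schedule for each modality.

Existing theoretical comparisons treat particular noises, either on spin-glass models [3] or in terms of sampling steps [4]. They leave open whether the design can be done once, for all data.

> **How close can one fixed noise come to the area that efficient denoisers attain under the best noise for the source?**

The answer comes from a tradeoff, which we first describe informally. Consider the moment at which the noise transmits a fraction $\lambda$ of the information in a uniformly random token. Ask whether it can then identify a token among $q^s$ known candidates.

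Suppose it can. Take a source on $q^s$ symbols that becomes predictable once slightly more than a fraction $\lambda$ of its tokens is unmasked. Masking pays area $\lambda s$, while our noise has already paid $s$. Suppose it cannot. Take a source on all $q$ symbols that becomes predictable once such identifications are possible. A suitable competitor pays $s$, while our noise has already paid $\lambda$. A guarantee of order $\alpha^\kappa$ thus requires, at the critical $s$,
$$
s\lesssim(\lambda s)^\kappa,\qquad \lambda\lesssim s^\kappa .
$$
Together these force $\kappa(1+\kappa)\le1$, that is, $\kappa\le1/\varphi$.

We make this argument rigorous and show that its exponent is attained. The results are as follows.

- **A universal noise.** One explicit path attains the exponent $1/\varphi$ against all symmetric paths, through a black-box conversion of denoisers.
- **A matching lower bound.** No memoryless noise has a better exponent. This covers learned embeddings, nonuniform schedules and fixed autoregressive orders.
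- **The value of tuning.** Knowing the target area improves the optimal exponent to exactly $2/3$.
- **The limits of universality.** The three noises studied in [1] can lose everything. So can every noise, if competitors need not be symmetric.

## 2 Background: GEXIT Areas

### 2.1 Notation

The data is $X=(X_1,\dots,X_n)\in[q]^n$. The symbol $\log$ and all information quantities use base $q$, and $\ln$ is the natural logarithm. We write $p_k$ for the uniform law on $[k]$. For a channel $W$ and an input law $p$, the output law is $pW$ and the mutual information is $I(p;W)$. We write $W'\preceq W$ if $W'$ is a degraded version of $W$.

A channel is *symmetric* if, under the uniform input, its posterior vector $\Pi=\Pr(X=\cdot\mid Y)$ has an exchangeable law. Masking, uniform replacement and one-hot Gaussian noise are symmetric. So are their hybrids, and their versions with independent random noise levels per token.

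### 2.2 Areas of Efficient Denoisers

A *path* $W=(W_t)_{t\in[0,1]}$ satisfies $W_{t'}\preceq W_t$ for $t'>t$, with $W_0$ noiseless and $W_1$ uninformative. It also satisfies Convention (R), stated at the start of Appendix A. A path is symmetric if each of its channels is. Applying $W_t$ independently to each coordinate of $X$ gives $Y(t)$.

For a prior $r$ with $r(x)>0$, define
$$
D_t(x,r)=\mathrm{KL}\big(W_t(\cdot\mid x)\,\|\,rW_t\big),\qquad \ell_t(x,r)=-\partial_tD_t(x,r)\ge0 .
$$
Thus $D_0(x,r)=-\log r(x)$ and $D_1(x,r)=0$.

A *denoiser* outputs a full-support extrinsic prior $r_i=r_i(t,Y_{-i}(t))$ for each coordinate. Tilting this prior by the channel gives local cross-entropy $\mathbb E[-\log r_i(X_i)-D_t(X_i,r_i)]$. Its derivative in the noise level of coordinate $i$ is $\mathbb E\,\ell_t(X_i,r_i)$, the integrand of [1, Theorem 3.1]. The *area* of the denoiser is
$$
\frac1n\sum_{i=1}^n\int_0^1\mathbb E\,\ell_t\big(X_i,r_i(t,Y_{-i}(t))\big)\,dt. \tag{1}
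$$
The priors need not come from a joint law. Exact priors give area $H(X)/n$, and uniform priors give area $1$.

**Definition 2.1 (Efficient denoiser).** Fix $q$. A sequence of denoisers is *efficient* if, for some polynomial $Q$ and all $n,t$, it works in three stages.

1. Each $Y_j$ is converted separately to at most $Q(n)$ bits, by an arbitrary randomized map.
2. A Boolean circuit of size $Q(n)$ computes labels $L_i\in[Q(n)]$, where $L_i$ does not depend on coordinate $i$.
3. A table converts $L_i$ to $r_i$.

All stages may depend on $n$, $t$ and the source. The definition covers polynomial-size extrinsic networks whose output logits have $O(\log n)$ bits.

A *source* $P$ is a sequence of laws on $[q]^n$, for an infinite set of lengths $n$. Let $A_W(P)$ be the infimum, over efficient denoisers, of the limit superior of (1).

**Definition 2.2 (Guarantee).** For a noise $V$ specified at every vocabulary size, let
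$$
\Psi_V(\alpha)=\limsup_{q\to\infty}\ \sup\big\{A_V(P):\ A_W(P)\le\alpha\text{ for some symmetric path }W\big\}.
$$

Perfect conservation would give $\Psi_V(\alpha)=\alpha$, and the trivial bound is $\Psi_V(\alpha)\le1$. In the lower bounds, $V$ may be a *general noise*. This means that each coordinate has its own path $V^i$, which may depend on $n$ and need not be symmetric.

## 3 Universal Noise

We define the noise, state the two bounds, and then turn to special cases.

### 3.1 The Golden-Ratio Law

A *list channel* draws a size $K$ independently of its input and outputs a uniformly random $K$-subset containing the input. Its *depth* is $R=1-\log K\in[0,1]$. Adding random symbols to the list shows that a stochastically smaller depth gives a degraded channel.

**Definition 3.1 (Graded list noise).** Let $g(\lambda)=\lambda^\varphi$, or let $g(\lambda)=\tau\lambda$ for some $\tau\in(0,1]$. For $\lambda\in[0,1]$, the channel $C_\lambda$ draws $\omega$ uniformly from $(0,1]$. If $\omega\le\lambda$, it reveals the token. Otherwise it hides the token in a random list of size
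$$
\big\lceil q^{\,1-g(\lambda)/\omega}\big\rceil .
$$
The path is $V^g_t=C_{1-t}$. We write $V^\star$ for the path with $g(\lambda)=\lambda^\varphi$.

**Theorem 3.2 (Universality).** *Let $q\ge16$, $\eta\in(0,1]$ and $\delta=\log(2+\ln q)$. Suppose $X$ has a denoiser of area $A$ along a symmetric path. Then $X$ has a denoiser along $V^g$ of area at most*
$$
(1+\eta)^2\,\psi_g(A+2\delta)+O(\delta/\eta), \tag{2}
$$
*with an absolute implied constant. Here $\psi_g(a)=1$ for $a>g(1)$, and otherwise*
$$
\psi_g(a)=\begin{cases}\varphi^2a^{1/\varphi}-\varphi a, & g(\lambda)=\lambda^\varphi,\\ 2\sqrt{\tau a}+a/\tau-2a, & g(\lambda)=\tau\lambda.\end{cases}
$$
*At each noise level, the new denoiser calls the original one $O(\eta^{-1}\ln q\,\ln\ln q)$ times. The conversion preserves efficiency. In particular,*
$$
\Psi_{V^\star}(\alpha)\le\varphi^2\alpha^{1/\varphi}-\varphi\alpha\qquad(0\le\alpha\le1).
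$$

The last bound is below $1$ for every $\alpha<1$. The path $V^\star$ depends only on $q$, and (2) does not depend on $n$. Appendix A.4 contains the proof.

From now on, one-way functions are understood to be secure against polynomial-size circuits.

**Theorem 3.3 (Lower bound).** *Assume one-way functions exist. For every general noise $V$, all $\lambda,s\in(0,1)$ and all $\theta\in(0,1]$,*
$$
\Psi_V(\lambda s)\ge s\qquad\text{or}\qquad\Psi_V(\theta s)\ge\theta\lambda. \tag{3}
$$
*Consequently, for every $s\in(0,1)$, at least one of $\alpha=s$ and $\alpha=s^\varphi$ satisfies $\Psi_V(\alpha)\ge\alpha^{1/\varphi}$.*

The consequence is the case $\theta=1$, $\lambda=s^{1/\varphi}$. Combining the two theorems gives
$$
1\ \le\ \inf_V\ \limsup_{\alpha\downarrow0}\frac{\Psi_V(\alpha)}{\alpha^{1/\varphi}}\ \le\ \varphi^2 .
$$
On the sources used for (3), the competitor's efficient area exceeds the entropy rate by an arbitrarily small amount. The loss therefore persists even when some noise essentially attains the conservation law. The proof is in Appendix A.6.

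The bounds also apply away from $\alpha=0$. Maximizing over $\alpha$ in Theorem 3.2, and taking $\theta=1$, $\lambda=2-\sqrt2$, $s=\sqrt2-1$ in (3), gives
$$
3-2\sqrt2\ \le\ \inf_V\sup_\alpha\big(\Psi_V(\alpha)-\alpha\big)\ \le\ \varphi^{-\varphi}.
$$
Asymptotically, every noise loses a factor $q^{0.17}$ in perplexity on some source, and $V^\star$ never loses more than $q^{0.46}$.

### 3.2 Special Cases

**Tuned noise.** Suppose the noise may depend on the target area, though not otherwise on the source. Take $\tau=\alpha^{1/3}$ in Theorem 3.2. In (3), take $\lambda=\theta=\alpha^{1/3}$ and $s=\alpha^{2/3}$, so that the two alternatives coincide. This proves the following.

**Corollary 3.4 (Tuned exponent).** *If one-way functions exist, then for every $\alpha\in(0,1)$,*
$$
\alpha^{2/3}\le\inf_V\Psi_V(\alpha)\le3\alpha^{2/3}-2\alpha .
$$

**Standard noises.** None of the paths evaluated in [1] has a comparable guarantee.

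**Proposition 3.5.** *Assume one-way functions exist. If $V$ is masked noise, uniform noise, or Gaussian noise with any injective embedding, then $\Psi_V(\alpha)=1$ for every $\alpha>0$.*

**Asymmetric competitors.** The restriction on $W$ in Definition 2.2 cannot be dropped.

**Proposition 3.6.** *Assume one-way functions exist. If $W$ ranges over all paths in Definition 2.2, then $\Psi_V(\alpha)=1$ for every general noise $V$ and every $\alpha>0$.*

Both propositions are proved in Appendix A.7.

## 4 Implementation

The conversion in Theorem 3.2 rests on three single-token estimates, proved in Appendices A.1–A.3.

### 4.1 From Priors to Ranks

For a symmetric path, put $J_t(k)=I(p_k;W_t)$ and $G_t(k)=-\partial_tJ_t(k)$. Let $\operatorname{rank}_r(x)$ be the position of $x$ when the symbols are sorted by decreasing $r$, with ties broken in a fixed order.

**Lemma 4.1 (Rank bound).** *Outside a finite set of times, $0=G_t(1)\le\dots\le G_t(q)$, and for every $x$ and every full-support $r$,*
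$$
\ell_t(x,r)\ge G_t\big(\operatorname{rank}_r(x)\big).
$$

The inequality is pointwise, so the denoiser need not be calibrated or consistent across noise levels.

### 4.2 From Channels to Lists

**Lemma 4.2 (List upgrade).** *Every symmetric channel $W$ is a degraded version of a list channel whose depth $R$ satisfies*
$$
I(p_k;W)\ge\mathbb E\min\{R,\log k\}-\delta\qquad\text{for all }k\in[q].
$$
*Hence, for each $\lambda$, either $W\preceq C_\lambda$, or*
$$
I(p_k;W)\ge\min\{g(\lambda),\ \lambda\log k\}-\delta\qquad\text{for all }k\in[q]. \tag{4}
$$

A competitor that cannot be simulated from $C_\lambda$ has therefore already paid one of the two costs described in the introduction.

### 4.3 The Converted Denoiser

Given the lists, the new denoiser simulates the competitor at several noise levels. It calls the original denoiser at each level and gives each symbol a weight inversely proportional to its rank. It averages these distributions and mixes the result with $p_q$. The next lemma controls the cost of such a prior.

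**Lemma 4.3 (List cost).** *If $r(y)\ge1/(2q)$ for all $y$, then a list channel $C$ of depth $R$ satisfies*
$$
\Big|\mathrm{KL}\big(C(\cdot\mid x)\,\|\,rC\big)-\mathbb E\min\{R,-\log r(x)\}\Big|\le\log2 .
$$

## 5 Hard Sources

Each hard source has a short header, which stores a key, and a long payload, which looks independent until the key is known. The header is readable under the competitor at a moment when it is still hidden under $V$.

Every channel $B$ lies on a path, which we call the *path through $B$*. For $t\le1/2$, it outputs the token with probability $1-2t$, and otherwise the output of $B$. For $t\ge1/2$, it gives the output of $B$ with probability $2-2t$, and otherwise a blank. The branch taken is always reported. This path is symmetric if $B$ is.

A *header law* is the joint law of a finite-valued variable $U$ and a token. For a channel $B$, let $I(U;B)$ be the information between $U$ and the output of $B$ on that token.

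**Lemma 5.1 (Locked payload).** *Assume one-way functions exist. Fix $q$, a finite-output channel $B$, a header law, a token law $p$, and constants $c,\varepsilon>0$, $y\ge0$, $\theta\in(0,1]$. Let $V$ be a general noise. Suppose that, for infinitely many $n$, there is a time $v$ at which the channels $E_i=V^i_v$ satisfy*
$$
\frac1n\sum_iI(U;E_i)\le I(U;B)-c,\qquad \frac1n\sum_iI(p;E_i)\ge y .
$$
*Let $W$ be the path through $B$. Then some source $P$ satisfies*
$$
\liminf_n\frac{H(X)}n\ge\theta I(p;B)-\varepsilon,\qquad A_W(P)\le\theta I(p;B)+\varepsilon,\qquad A_V(P)\ge\theta y .
$$

The header law and the payload law are unrelated. One decides when the source becomes predictable, and the other decides how much each noise pays until then. Appendix A.5 gives the construction.

## 6 Limitations

The exponents are sharp, but the leading constants are not determined. For a fixed noise, the lower bound holds along a sequence of target areas. The error $\delta$ decays slowly and is about $0.24$ at $q=50{,}000$, so (2) is not a numerical prediction for current vocabularies. No experiments were run.

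The theorems concern the existence of efficient denoisers and do not show that training finds them. They use the extrinsic form assumed by the theory of [1], which the networks trained there do not enforce. The hard sources are cryptographic and are not models of text.

## 7 Related Work

The closest work is [1], which supplies the area functional and observes its dependence on the channel experimentally. Ghio et al. [3] locate channel-dependent sampling thresholds through phase diagrams. Chen and Wang [4] separate masked diffusion from uniform and Gaussian diffusion in the number of score queries. We know of no earlier guarantee for the likelihood of one noise against all symmetric memoryless noises, or of a matching lower bound over all memoryless noises.

Noising by growing candidate sets is due to Song et al. [5], who use a common size schedule. CANDI [6] mixes clean and Gaussian-corrupted tokens, and leave-one-out denoisers are studied in [7]. What is new in Definition 3.1 is the distribution of list sizes.

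Several tools are borrowed. Liu, Hassani and Urbanke [8] study the cheapest channel that dominates all binary symmetric-output channels of a given capacity. Lemma 4.1 extends the rank argument behind Shannon's guessing bound [9] to GEXIT losses. The level-set coupling in Lemma 4.2 is the one underlying layered entropy [10]. The header combines wiretap coding [11, 12] with the amplification method of Sahai and Vadhan [13]. The role of degradation for efficient receivers appears in [14], and one-way functions were used to prove hardness for diffusion models in [15].

## 8 Conclusion

A well-chosen noise retains a quantitative part of the conservation law under efficient denoising. Against symmetric competitors on large vocabularies, the best exponent is $1/\varphi$, or $2/3$ when the target area is known. Nonuniform schedules and learned embeddings cannot improve these worst-case exponents. The leading constants and the behavior of graded list noise under training remain open.

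## References

[1] Z. Aharoni and H. D. Pfister. Conservation laws for diffusion models. arXiv:2607.10067, 2026.

[2] C. Méasson, A. Montanari, T. Richardson and R. Urbanke. The generalized area theorem and some of its consequences. *IEEE Trans. Inf. Theory*, 2009.

[3] D. Ghio, Y. Dandi, F. Krzakala and L. Zdeborová. Sampling with flows, diffusion and autoregressive neural networks: A spin-glass perspective. arXiv:2308.14085, 2023.

[4] S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

[5] Y. Song et al. ShortListing Model: A streamlined simplex diffusion for discrete variable generation. arXiv:2508.17345, 2025.

[6] P. Pynadath, J. Shi and R. Zhang. CANDI: Hybrid discrete-continuous diffusion models. arXiv:2510.22510, 2025.

[7] S. Gourevitch et al. Uniform diffusion models revisited: Leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765, 2026.

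[8] W. Liu, S. H. Hassani and R. Urbanke. The least degraded and the least upgraded channel with respect to a channel family. arXiv:1304.5150, 2013.

[9] C. E. Shannon. Prediction and entropy of printed English. *Bell Syst. Tech. J.*, 1951.

[10] C. T. Li. Discrete layered entropy, conditional compression and a tighter strong functional representation lemma. arXiv:2501.13736, 2025.

[11] A. D. Wyner. The wire-tap channel. *Bell Syst. Tech. J.*, 1975.

[12] I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory*, 1978.

[13] A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *J. ACM*, 2003.

[14] Y. Ishai, A. Korb, P. Lou and A. Sahai. Beyond the Csiszár–Körner bound: Best-possible wiretap coding via obfuscation. *CRYPTO*, 2022.

[15] S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

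[16] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

[17] C. E. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1957.

[18] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.

## Appendix A: Deferred Proofs

**Convention (R).** Output spaces are standard Borel, and denoisers are measurable in $t$. Whenever $r(x)>0$, the map $t\mapsto D_t(x,r)$ is continuous. It is also continuously differentiable outside a finite set of times that does not depend on $(x,r)$. Masked, uniform and Gaussian noise satisfy this, as do the paths constructed above.

We repeatedly use the inequality
$$
\sum_xp(x)\,\ell_t(x,r)\ge-\partial_tI(p;W_t)\qquad\text{whenever }\operatorname{supp}p\subseteq\operatorname{supp}r. \tag{5}
$$
It holds because $\sum_xp(x)D_t(x,r)-I(p;W_t)=\mathrm{KL}(pW_t\|rW_t)$ is nonincreasing in $t$, by data processing.

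### A.1 Proof of Lemma 4.1

In terms of the posterior vector under the uniform input,
$$
D_t(x,r)=\mathbb E\Big[q\,\Pi(x)\log\frac{\Pi(x)}{\sum_yr(y)\Pi(y)}\Big].
$$
Hence $\ell_t$ is invariant under relabeling $x$ and $r$ simultaneously. In particular, $\ell_t(x,p_{k+1})=G_t(k+1)$ for $x\le k+1$. Applying (5) with $p=p_k$ and $r=p_{k+1}$ gives $G_t(k+1)\ge G_t(k)$.

Now apply (5) with true law $r$, and with the prior obtained from $r$ by swapping $x$ and $y$. By invariance, the result is
$$
\big(r(y)-r(x)\big)\big(\ell_t(y,r)-\ell_t(x,r)\big)\le0 .
$$
If $r(y)=r(x)$, invariance makes the two losses equal. So $r(y)\ge r(x)$ implies $\ell_t(y,r)\le\ell_t(x,r)$.

Let $k=\operatorname{rank}_r(x)$, and let $S$ consist of the top $k$ symbols. By (5) with the uniform law on $S$,
$$
\ell_t(x,r)\ge\frac1k\sum_{y\in S}\ell_t(y,r)\ge G_t(k).\qquad\square
$$

### A.2 Proof of Lemma 4.2

Here $X$ is a single uniform token, $Y$ is its output and $\Pi$ is the posterior. Draw $h$ uniformly from $[0,\Pi(X)]$. Put $S=\{x:\Pi(x)\ge h\}$ and $K=|S|$.

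The joint law of $(X,Y,h)$ is $\mathbf 1\{x\in S\}\,P_Y(dy)\,dh$. So $X$ is uniform on $S$ given $(Y,h)$, and $X\to S\to Y$ is a Markov chain. By exchangeability, $S$ is uniform given its size. Thus $X\to S$ is a list channel of which $W$ is a degraded version.

Let $T$ consist of $X$ and $k-1$ other distinct symbols chosen uniformly. Then $\mathbb E[\Pi(T)\mid X,Y]\le\Pi(X)+k/q$. Symmetry and Jensen's inequality give
$$
I(p_k;W)=I(X;Y\mid T)=-\mathbb E\log\frac{\Pi(T)}{k\,\Pi(X)}\ge-\mathbb E\log\Big(\frac1k+\frac1{q\,\Pi(X)}\Big).
$$
Put $Z=1/(K\,\Pi(X))$. The argument of the last logarithm is at most $(1+Z)\max\{1/k,K/q\}$. Since $K\ge\operatorname{rank}_\Pi(X)$,
$$
\mathbb E[Z\mid Y]\le\sum_x\frac1{\operatorname{rank}_\Pi(x)}\le1+\ln q .
$$
Hence $\mathbb E\log(1+Z)\le\delta$, which proves the first claim.

For the second claim, define
$$
F_\lambda(u)=\min\big\{1,\max\{\lambda,\ g(\lambda)/u\}\big\},\qquad0<u\le1 .
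$$
The depth $R_\lambda$ of $C_\lambda$ satisfies $\Pr(R_\lambda\ge d)=F_\lambda(d)$ at each positive $d$ of the form $1-\log k$. If $W\not\preceq C_\lambda$, then $R$ is not stochastically smaller than $R_\lambda$. Some such $d$ therefore has $\Pr(R\ge d)>F_\lambda(d)$. This forces $F_\lambda(d)<1$, so $\Pr(R\ge d)>\max\{\lambda,g(\lambda)/d\}$. It follows that
$$
\mathbb E\min\{R,\log k\}\ge\Pr(R\ge d)\min\{d,\log k\}\ge\min\{g(\lambda),\lambda\log k\}.\qquad\square
$$

### A.3 Proof of Lemma 4.3

The divergence equals $-\mathbb E\log r(S)$, where $S$ is the list produced from $x$. Condition on its size $K$. The bound $r(S)\ge\max\{r(x),K/(2q)\}$ gives the upper estimate. The bound $\mathbb E\,r(S)\le r(x)+K/q\le2\max\{r(x),K/q\}$ and Jensen's inequality give the lower estimate. $\square$

### A.4 Proof of Theorem 3.2

**Time grid.** Let $W$ be the given path. Set
$$
m=1+\Big\lceil\frac{\ln\ln q}{\ln(1+\eta)}\Big\rceil,\qquad\lambda_0=0,\qquad\lambda_j=(1+\eta)^{j-m}\quad(1\le j\le m).
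$$
Then $\lambda_1\le1/\ln q$ and $\lambda_m=1$. Put $t_0=1$, and put $t_j=\inf\{t:W_t\preceq C_{\lambda_j}\}$ for $1\le j<m$. These times are nonincreasing, and $W_t\preceq C_{\lambda_j}$ for every $t>t_j$. Moreover,
$$
J_{t_j}(k)\ge\min\{g(\lambda_j),\lambda_j\log k\}-\delta. \tag{6}
$$
If $t_j>0$, this follows from (4) by letting $t\uparrow t_j$. If $t_j=0$, it follows from $J_0(k)=\log k$.

**Choice of calls.** Let $N_i(t)$ be the rank of $X_i$ under the original denoiser at time $t$. For $1\le j<m$ and $1\le l\le\log_2q$, define
$$
\nu_{jl}=\int_{t_j}^{t_{j-1}}\big(G_t(2^l)-G_t(2^{l-1})\big)\,dt,\qquad e_l(t)=\frac1n\sum_i\Pr\big(N_i(t)\ge2^l\big).
$$
Lemma 4.1 gives
$$
A\ge\sum_{j,l}\int_{t_j}^{t_{j-1}}e_l(t)\big(G_t(2^l)-G_t(2^{l-1})\big)\,dt .
$$
Whenever $\nu_{jl}>0$, choose $t_{jl}\in(t_j,t_{j-1})$ such that $\nu_{jl}\,e_l(t_{jl})$ is at most the corresponding integral.

Generate the observations at these finitely many times as a Markov chain, applying degrading kernels to each coordinate in increasing order of time. Call the original denoiser once at each distinct time. On this probability space, the variables
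$$
a_i=\sum_{j,l}\nu_{jl}\,\mathbf 1\{N_i(t_{jl})\ge2^l\}
$$
satisfy $\frac1n\sum_i\mathbb E\,a_i\le A$.

**The new denoiser.** For $0\le j<m$, *stage $j$* is the range $\lambda\in[\lambda_j,\lambda_{j+1})$. It uses the calls at the times $t_{j'l}$ with $j'\le j$. These times exceed $t_j$ and form a final segment of the chain. Their observations can therefore be simulated coordinatewise from $C_\lambda$, with the correct joint law with $X$.

Each call defines a distribution proportional to $1/\operatorname{rank}(x)$. Let $r_i^{(j)}$ be the equal mixture of $p_q$ and the average of these distributions. If there are no calls, let $r_i^{(j)}=p_q$. This prior ignores coordinate $i$. It uses at most $m\log_2q$ calls, a number independent of $n$, so efficiency is preserved.

Fix $i$. Let $N^{(j)}$ be the smallest rank of $X_i$ among the calls of stage $j$, or $q$ if there are none. Put $\beta_j=\log N^{(j)}$. Then $1=\beta_0\ge\beta_1\ge\cdots$, and
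$$
-\log r_i^{(j)}(X_i)\le\beta_j+\Delta,\qquad\Delta=\log\big(2m(\log_2q)(1+\ln q)\big)=O(\delta/\eta).
$$

For $j\ge1$, let $k$ be the largest power of two not exceeding $N^{(j)}$. Every indicator in $a_i$ with $j'\le j$ and $2^l\le k$ equals one. The corresponding weights sum to $J_{t_j}(k)$. Since $\log2\le\delta$, inequality (6) gives
$$
\min\{g(\lambda_j),\lambda_j\beta_j\}\le a:=a_i+2\delta .
$$
Extend $g$ to $[0,\infty)$ by its formula. For $u\in(0,1)$ we conclude that
$$
\beta_j>u\quad\Longrightarrow\quad\lambda_j\le\Lambda_a(u):=\min\big\{1,\max\{g^{-1}(a),\ a/u\}\big\}. \tag{7}
$$

**The new area.** Let $\bar F_\lambda(u)=\Pr(R_\lambda>u)$. This function is nondecreasing in $\lambda$, is at most $F_\lambda(u)$, and vanishes when $\lambda=0$ or $u\ge1$.

The law of $(X_i,r_i^{(j)})$ is constant during stage $j$. The cost of the stage is therefore the expected difference of the divergences at its endpoints. By Lemma 4.3, the total cost of coordinate $i$ is at most
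$$
2m\log2+\mathbb E\sum_{j=0}^{m-1}\int_0^{\beta_j+\Delta}\big(\bar F_{\lambda_{j+1}}(u)-\bar F_{\lambda_j}(u)\big)\,du .
$$
The range $[0,\Delta]$ contributes at most $\Delta$. For $u\in(0,1)$, let $j(u)$ be the last index with $\beta_j>u$. At the point $u+\Delta$, the sum over $j$ telescopes to $\bar F_{\lambda_{j(u)+1}}(u+\Delta)\le F_{\lambda_{j(u)+1}}(u)$. Using (7) and $g((1+\eta)\lambda)\le(1+\eta)^2g(\lambda)$, we obtain
$$
F_{\lambda_{j(u)+1}}(u)\le F_{\lambda_1}(u)+(1+\eta)^2F_{\Lambda_a(u)}(u).
$$
Since $g(\lambda_1)\le\lambda_1$, we have $\int_0^1F_{\lambda_1}\le\lambda_1\ln(e/\lambda_1)=O(\delta)$. Also $2m\log2=O(\delta/\eta)$. The cost of coordinate $i$ is thus at most
$$
(1+\eta)^2\,\mathbb E\int_0^1F_{\Lambda_a(u)}(u)\,du+O(\delta/\eta). \tag{8}
$$

**Evaluating the integral.** If $a\ge g(1)$, the integrand is $1$. Assume $a<g(1)$.

For $g(\lambda)=\lambda^\varphi$, put $\kappa=1/\varphi$, so that $\varphi=1+\kappa$ and $\kappa+\kappa^2=1$. The integrand equals $1$ on $(0,a^\kappa]$, equals $a^\varphi u^{-1-\varphi}$ on $[a^\kappa,a^{\kappa^2}]$, and equals $a^\kappa$ on $[a^{\kappa^2},1]$. Its integral is
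$$
a^\kappa+\kappa(a^\kappa-a)+(a^\kappa-a)=\varphi^2a^\kappa-\varphi a .
$$

For $g(\lambda)=\tau\lambda$, the integrand equals $\min\{1,\tau a/u^2\}$ on $(0,\tau]$ and $a/\tau$ on $[\tau,1]$. Its integral is $2\sqrt{\tau a}+a/\tau-2a$.

In both cases the integral is $\psi_g(a)$, which is continuous, concave and nondecreasing on $[0,\infty)$. Averaging (8) over $i$ and applying Jensen's inequality proves (2). The bound on the guarantee follows by letting $q\to\infty$ and then $\eta\downarrow0$. $\square$

### A.5 Proof of Lemma 5.1

We use three standard results.

* **Pseudorandom generators [16].** If one-way functions exist, then for every polynomial output length there is a polynomial-time generator whose output no polynomial-size circuit family distinguishes from uniform with nonnegligible advantage.
* **Random coding [17].** Draw $M$ words independently from the input law of a channel whose information density, in nats, is $\imath$. For every $z>0$, the expected average error of maximum-likelihood decoding is at most $\Pr(\imath\le\ln M+z)+e^{-z}$.
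* **Soft covering [18].** In the same setting, the expected total variation distance between the output law of a uniformly chosen word and the output law of the input distribution is at most $\Pr(\imath>\ln M-z)+e^{-z/2}$.

The information density of a finite-valued variable has variance bounded in terms of its alphabet size alone. Indeed, it equals $\ln P(U\mid Y)-\ln P(U)$, and $x\ln^2x$ is bounded on $(0,1]$.

**A one-bit code.** Call coordinate $i$ *weak* if $I(U;E_i)\le I(U;B)-c/2$. These informations lie in $[0,1]$, so at least $cn/2$ coordinates are weak.

On any $b$ weak coordinates, draw two codebooks of $\lceil q^{b(I(U;B)-c/4)}\rceil$ words each, with independent entries distributed as $U$. To encode a bit, choose a random word from the corresponding codebook and draw tokens from their conditional law given $U$.

Apply random coding through $B$ to the union of the codebooks. Apply soft covering through the $E_i$ to each codebook. With $z=b^{2/3}$, Chebyshev's inequality shows that all three bounds tend to zero as $b\to\infty$, uniformly in the weak channels. For some constant $b$, we can therefore fix codebooks with two properties:

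* Through $B$, either value of the bit is decoded with error at most $1/20$.
* Through the $E_i$, the two output laws are within total variation distance $1/10$.

**The header.** Let $w=\lfloor\log_8n\rfloor$, and draw a uniform key of $2^w$ bits. Split each key bit into $w$ random shares whose XOR is that bit, and encode each share on its own block. Repeat this independently $2^w$ times. The header uses $bw4^w=o(n)$ weak coordinates.

Through $B$, one repetition recovers the bit with probability at least $(1+0.9^w)/2$. By Hoeffding's inequality, majority voting recovers the whole key except with probability $2^w\exp(-1.62^w/2)=o(1)$.

Through the $E_i$, the difference between the two laws of one repetition is $2^{1-w}$ times the tensor product of the $w$ blockwise differences. Their total variation distance is thus at most $10^{-w}$. For every key, the observed header is within $4^w10^{-w}=o(1)$ of the observed header for the zero key.

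**The payload.** Among the remaining coordinates, take $(\theta-o(1))n$ with the largest values of $I(p;E_i)$. These values sum to at least $(\theta y-o(1))n$. Set all unused coordinates to a fixed symbol.

Fix a small $\xi>0$, and divide the payload into blocks of a large constant length $b'$. Give each block its own codebook of $M'=\lceil q^{b'(I(p;B)-\xi)}\rceil$ words. Generate the entries by applying a pseudorandom generator to the key, using $n$ output bits per entry to approximate a draw from $p$. Fill each block with a uniformly chosen word, using fresh randomness.

If the generator's output were uniform, all entries would jointly be within $o(1)$ of independent draws from $p$, and so would the payload. A single codebook takes only constantly many values. Its actual law is therefore within $o(1)$ of this ideal law, uniformly over blocks.

**The competitor's area and the entropy.** For $t>1/2$, use the prior $(1-\xi)p+\xi p_q$ on the payload. This costs at most $I(p;B)-\log(1-\xi)+o(1)$ per coordinate.

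For $t\le1/2$, degrade the observations to $B$, decode the key and compute the codebooks. Decode the block of coordinate $i$ from its other $b'-1$ coordinates. By random coding, the error probability is at most $\xi+o(1)$ when $b'$ is large. Put weight $1-\xi$ on the decoded symbol and weight $\xi$ on $p_q$. The joint law of the token and this prior is constant on $[0,1/2]$, so the interval costs at most
$$
\mathbb E[-\log r_i(X_i)]\le-\log(1-\xi)+(\xi+o(1))\log(q/\xi).
$$
Fixed coordinates cost at most $-\log(1-\xi)$ each, and header coordinates cost $1$ each under the uniform prior. This denoiser is efficient, and it gives $A_W(P)\le\theta I(p;B)+\varepsilon$ for small $\xi$.

Given the key, the payload blocks are independent. By Fano's inequality, each has conditional entropy at least $(1-\xi-o(1))\log M'-\log2$. Taking $\xi$ small and then $b'$ large gives the entropy bound.

**The area along $V$.** Fix an efficient denoiser, a time $t\ge v$ and a payload coordinate $i$. We claim that the law of $(X_i,L_i)$ is within $\zeta_n=o(1)$ of a product law with first marginal $p$, uniformly in $t$ and $i$.

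First replace the header by an encoding of the zero key, leaving the payload unchanged. Since $V^j_t\preceq E_j$ for all $j$, this changes the joint law of the payload and the observations by $o(1)$.

Next replace the generator's output by uniform bits. The pair $(X_i,L_i)$ takes polynomially many values, so every event about it is decided by a polynomial-size table. By averaging, a distinguisher can hard-wire all the other randomness: the header, the word indices, and one preprocessed observation for each coordinate and each of its $q$ possible symbols. The distinguisher is then a circuit of polynomial size, with a bound independent of $t$ and $i$. This replacement therefore also costs $o(1)$, uniformly.

After a further change of $o(1)$, the token $X_i$ has law $p$ and is independent of the other coordinates. It is then independent of $L_i$, which proves the claim.

Let $\Gamma=-\partial_tI(p;V^i_t)$, and let $p_{\min}$ be the smallest positive mass of $p$. By (5), every prior $r$ satisfies $\sum_xp(x)\ell_t(x,r)\ge\Gamma$. This remains true after truncating $\ell_t$ at $\Gamma/p_{\min}$, because one truncated term in the support of $p$ already contributes $\Gamma$. The claim now gives
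$$
\mathbb E\,\ell_t(X_i,r_i)\ge(1-\zeta_n/p_{\min})\,\Gamma .
$$
Integrating over $[v,1]$ gives at least $(1-o(1))I(p;E_i)$. All other contributions to (1) are nonnegative, so summing over the payload yields $A_V(P)\ge\theta y$. $\square$

### A.6 Proof of Theorem 3.3

Fix $0<\lambda'<\lambda$, $0<s'<s''<s$ and $\xi\in(0,1)$. Let $q$ be large, and put $k=\lceil q^{s'}\rceil$. For each $n$, continuity gives a time $v$ at which $E_i=V^i_v$ satisfies $\frac1n\sum_iI(p_q;E_i)=\lambda'$. In both cases below, $U$ is the header token itself.

**Case 1:** $\frac1n\sum_iI(p_k;E_i)\ge(1-\xi)\log k$ for infinitely many $n$.

Let $B$ be masking with reveal probability $\lambda$, so that $I(p_q;B)=\lambda>\lambda'$. Apply Lemma 5.1 with header law $p_q$, payload law $p_k$ and payload fraction $1$. For large $q$ and small $\varepsilon$,
$$
A_W(P)\le\lambda\log k+\varepsilon\le\lambda s,\qquad A_V(P)\ge(1-\xi)s' .
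$$

**Case 2:** the reverse inequality holds for all large $n$.

Let $B$ be the list channel of fixed size $K=\lceil q^{1-s''}\rceil$. Under $p_k$, the list contains a second symbol of $[k]$ with probability at most $kK/q$. Hence, for large $q$,
$$
I(p_k;B)\ge(1-kK/q)\log k\ge(1-\xi/2)\log k. \tag{9}
$$
Also $I(p_q;B)=1-\log K\le s''$. Apply Lemma 5.1 with header law $p_k$, payload law $p_q$ and payload fraction $\theta$. For small $\varepsilon$,
$$
A_W(P)\le\theta s''+\varepsilon\le\theta s,\qquad A_V(P)\ge\theta\lambda' .
$$

Both competitors are symmetric, and one of the two cases occurs for infinitely many $q$. Thus $\Psi_V(\lambda s)\ge(1-\xi)s'$ or $\Psi_V(\theta s)\ge\theta\lambda'$. Letting $\lambda'\uparrow\lambda$, $s'\uparrow s$ and $\xi\downarrow0$ proves (3). $\square$

### A.7 Proofs of Propositions 3.5 and 3.6

Fix $\alpha,\xi\in(0,1)$. In each case, we verify the hypotheses of Lemma 5.1 with $\theta=1$, $I(p;B)\le\alpha/2$ and $y\ge1-\xi-o(1)$ as $q\to\infty$. Letting $\xi\downarrow0$ then proves the claim.

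**Masked and uniform noise.** Let $E$ be the channel that masks or resamples with probability $\xi$. Uniform replacement is a degraded version of masking, and revealing whether resampling occurred adds at most $\log2$ of information. Thus $I(p_2;E)\le(1-\xi)\log2$ and $I(p_q;E)\ge1-\xi-\log2$. Let $B$ be the list channel of size $\lceil q^{1-\alpha/2}\rceil$. By the argument for (9), the header law $p_2$ has a positive gap for large $q$. Take $p=p_q$.

**Gaussian noise.** Choose a finite signal-to-noise ratio with $I(p_q;E)=1-\xi$. Let $B$ be masking with reveal probability $\alpha/2$, and take $p=p_q$. Let $U$ be a uniform bit. The header token is $1$, except that it is $2$ with probability $\sigma$ when $U=1$.

Seeing symbol $2$ determines $U$, so $I(U;B)\ge(\alpha\sigma/4)\log2$. The $\chi^2$ divergence between the Gaussian output laws of symbols $2$ and $1$ is finite, so $I(U;E)=O(\sigma^2)$ for fixed $q$. A small $\sigma$ gives a positive gap.

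**Asymmetric competitors.** Choose $v$ so that $\frac1n\sum_iI(p_q;E_i)=1-\xi$. For a uniform token sent through any channel,
$$
H(X\mid Y)=\mathbb E\log\Big(1+\sum_{x'\ne X}\frac{\Pi(x')}{\Pi(X)}\Big)\le\mathbb E\sum_{x'\ne X}\log\Big(1+\frac{\Pi(x')}{\Pi(X)}\Big).
$$
The right side is $q-1$ times the average, over pairs of symbols, of the conditional entropy of a token uniform on that pair. Some fixed pair therefore has conditional entropy at least $\xi/q$, averaged over $i$, for infinitely many $n$.

Let $B$ reveal these two symbols and map all others to a blank. The uniform header law on the pair has gap at least $\xi/q$. Let $p$ be uniform on the other $q-2$ symbols, so that $I(p;B)=0$. Conditioning on whether the token lies in the pair gives
$$
\frac1n\sum_iI(p;E_i)\ge\log(q-2)-\frac{\xi q}{q-2}=1-\xi-o(1).\qquad\square
$$
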